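# Nondegenerate Minima of the Bethe Free Energy Function Are Limits of Damped Sum-Product Runs, Even When They Are Not Fixed Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Vontobel proved that, for a factor graph with non-negative local functions, some global minimizer of the Bethe free energy function is approached by the beliefs of certain messages. In an iterated limit, these messages satisfy the fixed-point equations of the sum-product algorithm (SPA) on a modified factor graph. We strengthen this theorem in two ways.

First, the messages can be produced by the SPA itself, provided that the Hessian along the face of the minimizer is nonsingular. For any given zero pattern, this holds for almost all local functions. Every such local minimizer is the limit, at rate $O(1/k)$, of the beliefs of a suitably initialized run. With log-domain damping, the run takes place on the original graph. Without damping, it takes place on the modified graph, and also on the original graph under a condition that covers all binary pairwise models and all minimizers with positive edge beliefs. We give a zero pattern and an open set of local functions for which the global minimizer is not a fixed point and the rate $1/k$ cannot be improved.

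Second, with no nondegeneracy assumption, every local minimizer is approached by the beliefs of a one-parameter family of monomial messages. This family satisfies the fixed-point equations of the original graph with vanishing relative error.

## I. Introduction

We consider standard normal factor graphs (S-NFGs), in which the variables sit on the edges and the local functions are non-negative. The sum-product algorithm (SPA) on such a graph is usually interpreted through the Bethe free energy function. This interpretation rests on two results of Yedidia, Freeman, and Weiss [2].

1) Interior stationary points of the Bethe free energy function correspond to SPA fixed points.
2) If all local functions are positive, then all local minimizers are interior.

They conjectured that a similar correspondence holds when local functions have zeros, that is, under hard constraints. Riegler *et al.* [3] extended the Lagrangian argument by discarding the configurations on which a local function vanishes. For permanents [4] and cycle codes [5], the SPA is known to find minima on the boundary.

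The closest work to ours is that of Huang and Vontobel [1], which treats an arbitrary S-NFG $\mathsf N$. Their main result [1, Theorem 61] gives triply indexed messages with the following properties.

1) The beliefs converge to one of the global minimizers.
2) The normalized messages and their SPA updates have the same limit. Here the update is that of a modified graph, from which the edge values of limiting belief zero have been deleted.

These messages come from a minimax problem and are not iterates of the SPA.

For positive local functions, the beliefs of the SPA converge exactly when its normalized messages do [6]. Under hard constraints, ratios of message entries may diverge while the beliefs converge. We show that, generically, this is how the SPA represents the minimizers that fixed points miss.

### A. Outline of Results

1) **Runs of the SPA (Theorem 12, Corollary 13).** Every nondegenerate local minimizer is the limit of the beliefs of a suitably initialized run, with error $O(1/k)$ after $k$ iterations.
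   a) For each zero pattern, all local minimizers are nondegenerate for almost all values of the local functions.
   b) With any amount of log-domain damping, the run is a run on $\mathsf N$. For almost all values we also determine exactly which consistent beliefs are limits of such runs.
   c) Without damping, the run is a run on the modified graph of [1]. It transfers to $\mathsf N$ under a product condition on the supports, which always holds for binary pairwise models and for positive edge beliefs.
2) **All S-NFGs (Theorem 10).** Without any nondegeneracy assumption, we improve [1, Theorem 61] as follows.
   a) It holds for every local minimizer.
   b) The fixed-point equations are those of $\mathsf N$ itself, and they hold with vanishing *relative* error in every entry.
   c) The triple limit is replaced by messages $c(x)t^{v(x)}$ with integer exponents, and all errors are $O(t)$.
3) **Sharpness (Proposition 7, Examples 8 and 9).** The rate $1/k$ is optimal, and runs cannot be replaced by fixed points, on an open set of local functions. Nondegeneracy cannot be dropped from Theorem 12.

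Like [1, Theorem 61], these are existence results. The initial messages depend on the minimizer, and we do not claim that the runs are stable.

Several ideas in the proofs come from elsewhere.

- The slow part of our dynamics resembles Sinkhorn's algorithm for matrices that are only asymptotically scalable [7], [8], and gradient descent on separable data [9]. Those iterations decrease a convex function, whereas the SPA may have neutral and expanding directions at a minimizer.
- We handle these directions by adapting the slow-manifold iteration of Neishtadt and MacKay (see [10]), followed by a Lyapunov–Perron argument. Related existence results for orbits of biholomorphisms are in [11].
- Lemma 16(1) is a boundary version of the link between the Bethe Hessian and the linearized SPA found by Watanabe and Fukumizu [12].
- Theorem 10 uses monotone iteration of polynomial systems (see [13]) and the standard description of limits of monomials (see [14]).

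Sections II and III contain the definitions and basic facts. Section IV presents two examples, and Section V the general results. The longer proofs are in the appendices.

### B. Basic Notations and Definitions

We write $\|\cdot\|$ for the Euclidean norm and $[\cdot]$ for the Iverson bracket, and we set $0\log 0=0$. The symbol $\propto$ denotes equality up to a positive factor. Constants in $O(\cdot)$ may depend on the S-NFG, the limit point, and the damping parameter.

## II. S-NFGs and Runs of the SPA

**Definition 1.** An S-NFG $\mathsf N$ consists of the following.

1) A finite graph $(\mathcal F,\mathcal E)$ without loops or isolated nodes. Parallel edges are allowed. The set of edges at $f$ is $\partial f$, and for $e\in\partial f$ the other endpoint of $e$ is $f^e$.
2) A finite alphabet $\mathcal X_e$ for each edge.
3) A local function $f:\prod_{e\in\partial f}\mathcal X_e\to\mathbb R_{\ge0}$ for each node. Its support is denoted by $\mathcal X_f$.

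As in [1], we assume throughout that $\prod_f f(\boldsymbol x_f)>0$ for some configuration $\boldsymbol x$. We call $\mathsf N$ *binary pairwise* if all alphabets are $\{0,1\}$ and every node of degree at least three is supported on constant configurations. This is the normal form of a binary model with pairwise interactions.

**Definition 2.** Let $\mu$ be a collection of messages $\mu_{e\to f}:\mathcal X_e\to\mathbb R_{\ge0}$.

1) The SPA update is
$$(T\mu)_{e\to f^e}(x)\triangleq\sum_{\boldsymbol x_f:\,x_e=x}f(\boldsymbol x_f)\prod_{e'\in\partial f\setminus\{e\}}\mu_{e'\to f}(x_{e'}).$$
2) The beliefs $b(\mu)$ are
$$b_f(\boldsymbol x_f)\triangleq\frac{f(\boldsymbol x_f)}{Z_f}\prod_{e\in\partial f}\mu_{e\to f}(x_e),\qquad b_e(x)\triangleq\frac{\mu_{e\to f}(x)\mu_{e\to f^e}(x)}{Z_e}.$$
They are defined when all normalizing sums $Z_f,Z_e$ are positive. In that case we put $Z(\mu)\triangleq\prod_fZ_f/\prod_eZ_e$.
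3) For $\alpha\in(0,1]$, an *$\alpha$-run* is a sequence $(\mu^{(k)})_{k\geq 0}$ satisfying, entrywise,
$$\mu^{(k+1)}_{e\to f}\propto\big(\mu^{(k)}_{e\to f}\big)^{1-\alpha}\big((T\mu^{(k)})_{e\to f}\big)^{\alpha}.\tag{1}$$
For $\alpha=1$ the first factor is omitted, which gives the ordinary parallel SPA. For $\alpha<1$ this is log-domain damping, as in [15].
4) The collection $\mu$ is a *fixed point* if $(T\mu)_{e\to f}\propto\mu_{e\to f}$ for all $f$ and $e\in\partial f$.

Writing $b_{f,e}$ for the marginal of $b_f$ on $e$, we have
$$\mu_{e\to f}(x)\,(T\mu)_{e\to f^e}(x)=Z_f\,b_{f,e}(x).\tag{2}$$

**Definition 3.** A *monomial fixed point* of $\mathsf N$ is a family
$$\mu^t_{e\to f}(x)=c_{e\to f}(x)\,t^{v_{e\to f}(x)},\qquad t>0,$$
with coefficients in $\mathbb R_{\ge0}$ and exponents in $\mathbb Z$, such that all $Z_e$ are positive and, as $t\downarrow0$,
$$(T\mu^t)_{e\to f}(x)=\kappa_{e\to f}(t)\,\big(1+O(t)\big)\,\mu^t_{e\to f}(x),\qquad x\in\mathcal X_e.\tag{3}$$
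Here $\kappa_{e\to f}(t)>0$ does not depend on $x$. In particular, zero entries are reproduced exactly.

## III. The Bethe Free Energy Function at the Boundary

**Definition 4.** Let $\mathcal P$ be the set of collections $\beta$ of probability vectors $\beta_f$ on $\mathcal X_f$ and $\beta_e$ on $\mathcal X_e$. The local marginal polytope $\mathcal B(\mathsf N)\subseteq\mathcal P$ is defined by the constraints $\beta_{f,e}=\beta_e$ for $e\in\partial f$. The Bethe free energy function is
$$F(\beta)\triangleq\sum_f\sum_{\boldsymbol x_f\in\mathcal X_f}\beta_f(\boldsymbol x_f)\log\frac{\beta_f(\boldsymbol x_f)}{f(\boldsymbol x_f)}-\sum_e\sum_{x}\beta_e(x)\log\beta_e(x).$$
It is continuous on $\mathcal P$. Minimizers of $F$ are always taken over $\mathcal B(\mathsf N)$, and $Z_{\rm B}\triangleq\exp(-\min_{\mathcal B(\mathsf N)}F)$ is the Bethe partition function.

**Definition 5.** Let $\beta\in\mathcal B(\mathsf N)$, and let $S_f$ and $S_e$ be the supports of $\beta_f$ and $\beta_e$.

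1) The S-NFG $\mathsf N_\beta$ has local functions $f\cdot\prod_{e\in\partial f}[x_e\in S_e]$. This is the modification used in [1, Definition 58]. We regard $\mathcal B(\mathsf N_\beta)$ as a subset of $\mathcal B(\mathsf N)$.
2) The *suppressed configurations* at $f$ are the elements of
$$D_f\triangleq\Big(\mathcal X_f\cap\prod_{e\in\partial f}S_e\Big)\setminus S_f .$$
The disjoint union of the sets $D_f$ is denoted by $D$.
3) The face $\Phi(\beta)$ consists of the $\beta'\in\mathcal B(\mathsf N)$ with $\operatorname{supp}\beta'_f\subseteq S_f$ for all $f$. Its relative interior contains $\beta$, and $F$ is smooth there.
4) The point $\beta$ is *stationary* if $F(\beta')\ge F(\beta)-o(\|\beta'-\beta\|)$ as $\beta'\to\beta$ in $\mathcal B(\mathsf N)$.
5) It is *critical* if $\mathcal B(\mathsf N_\beta)=\Phi(\beta)$ and the gradient of $F|_{\Phi(\beta)}$ vanishes at $\beta$.
6) It is *nondegenerate* if the Hessian of $F|_{\Phi(\beta)}$ at $\beta$ is nonsingular. Vertices count as nondegenerate.
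7) It satisfies the *product condition* if $S_f=\prod_{e\in\partial f}S_e$ at every node $f$ that has an edge $e$ with $S_e\ne\mathcal X_e$.

**Proposition 6.** *The following statements hold.*

1) *Local minimizers are stationary, and stationary points are critical.*
2) *Suppose that the beliefs of some sequence of messages $\mu^{(k)}$, on $\mathsf N$ or on $\mathsf N_\beta$, converge to $\beta\in\mathcal B(\mathsf N)$. Then $\beta$ is critical and*
$$\log Z(\mu^{(k)})=-F(\beta)+O\big(\|b(\mu^{(k)})-\beta\|\big).$$
3) *Fix the graph, the alphabets, and the supports $\mathcal X_f$. For Lebesgue-almost all positive values of the local functions on these supports, all critical points are nondegenerate.*
4) *The product condition holds if all $\beta_e$ are strictly positive, or if $\mathsf N$ is binary pairwise.*

*Proof.* See Appendix A. ∎

A single suppressed configuration rules out both fixed points and fast convergence.

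**Proposition 7.** *Let $\beta\in\mathcal B(\mathsf N)$ have $D\ne\emptyset$. If the beliefs of an $\alpha$-run on $\mathsf N$ or on $\mathsf N_\beta$ converge to $\beta$, then*
$$\limsup_{k\to\infty}\,k\,\|b(\mu^{(k)})-\beta\|>0.$$
*In particular, no fixed point of either graph has beliefs $\beta$.*

*Proof.* Put $\delta_k=\|b(\mu^{(k)})-\beta\|$. For large $k$ the messages are positive on the sets $S_e$. For $x\in S_e$, equation (2) gives
$$\frac{(T\mu^{(k)})_{e\to f^e}(x)}{\mu^{(k)}_{e\to f^e}(x)}=\frac{Z_f}{Z_e}\cdot\frac{b_{f,e}(x)}{b_e(x)}=\frac{Z_f}{Z_e}\exp\big(O(\delta_k)\big).$$
Hence one iteration changes the ratio of two entries in $S_e$ of a message by a factor $\exp(O(\delta_k))$.

Choose $\boldsymbol x_f\in D_f$ and $\boldsymbol s_f\in S_f$, and let $\rho_k>0$ be the value of $b_f(\boldsymbol x_f)/b_f(\boldsymbol s_f)$ at time $k$. This is a constant times a product of such ratios. So there is $C>0$ with $\rho_{k+1}\ge\rho_k\exp(-C\delta_k)$ and $\rho_k\le C\delta_k$ for large $k$. If $\delta_k\le1/(2Ck)$ for all large $k$, the first inequality bounds $\rho_k$ below by a positive multiple of $k^{-1/2}$. This contradicts the second. ∎

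## IV. The Analysis of Two Examples

### A. A Single-Cycle S-NFG

**Example 8.** The following S-NFG is that of [1, Example 32]. Two nodes are joined by two binary edges, with $f_1=[x_1\le x_2]$ and $f_2=[x_1=x_2]$. The polytope $\mathcal B(\mathsf N)$ is a segment, parametrized by $\beta_1=\beta_2=(1-p,p)$, and $F$ vanishes on it. Thus every point is a global minimizer.

For $0<p<1$, direct substitution shows that
$$\mu^t_{1\to f_1}=\mu^t_{2\to f_2}=\big((1-p)t,\;p\big),\qquad \mu^t_{2\to f_1}=\mu^t_{1\to f_2}=(1,\;t)$$
is a monomial fixed point whose beliefs converge to the point with parameter $p$.

Now suppose that the beliefs of a $1$-run converge to this point. The messages are then eventually positive. Each of the ratios $\mu_{1\to f_1}(1)/\mu_{1\to f_1}(0)$ and $\mu_{1\to f_2}(0)/\mu_{1\to f_2}(1)$ grows by $1$ every two iterations. Their quotient is $b_1(1)/b_1(0)$, so $p=1/2$. Hence a degenerate minimizer need not be the limit of a $1$-run, even when $\mathsf N_\beta=\mathsf N$.

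### B. A Double-Cycle S-NFG

**Example 9.** Join two nodes by three binary edges, with supports
$$\mathcal X_{f_1}=\{000,110,001,010\},\qquad\mathcal X_{f_2}=\{000,111\}.$$
Let the six positive values be arbitrary subject to the open condition
$$\tau\triangleq\frac{f_1(110)f_1(001)f_2(111)}{f_1(000)^2f_2(000)}>1.$$
The node $f_2$ forces all edge beliefs to have a common value $(1-p,p)$. Consistency at $f_1$ then gives
$$\beta_{f_1}(010)=0,\qquad\beta_{f_1}(110)=\beta_{f_1}(001)=p,\qquad\beta_{f_1}(000)=1-2p .$$
Up to an additive constant,
$$F=(1-2p)\log(1-2p)-2(1-p)\log(1-p)-p\log\tau,\qquad 0\le p\le\tfrac12 .$$
Its second derivative $4/(1-2p)-2/(1-p)$ is positive. The unique minimizer $\beta$ has $p=(\sqrt\tau-1)/(2\sqrt\tau-1)\in(0,\tfrac12)$.

This minimizer is nondegenerate, $\mathsf N_\beta=\mathsf N$, and $010$ is suppressed. By Proposition 7, no fixed point has beliefs $\beta$, and no run approaches $\beta$ at rate $o(1/k)$. Theorem 12 below gives an undamped run on $\mathsf N$, with strictly positive messages, that approaches it at rate $O(1/k)$.

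## V. The Analysis of General S-NFGs

We begin with the result that needs no assumption on the Hessian.

**Theorem 10.** *Let $\mathsf N$ be any S-NFG, and let $\beta$ be a stationary point, for instance any local minimizer of $F$. Then $\mathsf N$ has a monomial fixed point with*
$$b(\mu^t)=\beta+O(t),\qquad Z(\mu^t)=\exp(-F(\beta))+O(t).$$

*Proof.* See Appendix B. ∎

The normalized entries of $\mu^t$ and $T\mu^t$ are bounded rational functions of $t$, so they converge as $t\downarrow 0$. By (3), the limits agree. This gives the limiting fixed-point equations of [1, Theorem 61], now for all $x\in\mathcal X_e$ and for the update of $\mathsf N$ itself.

**Corollary 11.** *For every S-NFG, $Z_{\rm B}$ is the maximum of $\lim_{t\downarrow0}Z(\mu^t)$ over its monomial fixed points.*

*Proof.* For a monomial fixed point, (2) and (3) give $Z_f>0$ and $b_{f,e}=(1+O(t))b_e$. The beliefs are bounded rational functions of $t$, so they converge to some $\beta\in\mathcal B(\mathsf N)$. By Proposition 6(2), $Z(\mu^t)\to\exp(-F(\beta))\le Z_{\rm B}$. Theorem 10, applied to a global minimizer, shows that equality is attained. ∎

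In the nondegenerate case, the SPA generates the approximating messages.

**Theorem 12.** *Let $\mathsf N$ be an S-NFG, let $\alpha\in(0,1]$, and let $\beta$ be a nondegenerate critical point, for instance a nondegenerate local minimizer of $F$.*

1) *There is an $\alpha$-run on $\mathsf N_\beta$ whose messages have supports exactly $S_e$ and which satisfies*
$$b(\mu^{(k)})=\beta+O(1/k),\qquad Z(\mu^{(k)})=\exp(-F(\beta))+O(1/k).\tag{4}$$
*The messages $\mu^{(k)}$ satisfy the fixed-point equations of $\mathsf N_\beta$ with relative error $O(1/k)$.*
2) *There is an $\alpha$-run on $\mathsf N$ itself satisfying (4) in each of the following cases:*
   a) *$\alpha<1$;*
   b) *$\alpha=1$, and $\beta$ is stationary and satisfies the product condition.*

*Proof.* See Appendices C and D. ∎

Case 2a holds because log-domain damping preserves zero entries. In case 2b, zero entries can become positive, and Theorem 10 is used to show that they never affect the beliefs.

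**Corollary 13.** *Fix the graph, the alphabets, and the supports $\mathcal X_f$. For almost all positive values of the local functions on these supports, the following statements hold.*

1) *For every $\alpha\in(0,1)$, the points of $\mathcal B(\mathsf N)$ that are limits of the beliefs of $\alpha$-runs on $\mathsf N$ are exactly the critical points. Each of them, and in particular each local minimizer, is reached by some $\alpha$-run at rate $O(1/k)$.*
2) *Each local minimizer with positive edge beliefs is reached at rate $O(1/k)$ by some run of the undamped SPA on $\mathsf N$. If $\mathsf N$ is binary pairwise, this holds for every local minimizer.*

*Proof.* Combine Theorem 12 with Proposition 6. ∎

## VI. Conclusion

Under hard constraints, fixed points can miss the Bethe minimum on an open set of local functions. For almost all local functions with a given zero pattern, limits of damped runs restore an exact correspondence with the critical points. For all local functions, monomial fixed points of the original graph capture every local minimizer.

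We have not settled two questions. The first is whether the product condition can be removed from Theorem 12(2b). The second is whether every S-NFG, including the degenerate ones, has at least one global minimizer that is the limit of a run.

## Appendix A: Proof of Proposition 6

1) Local minimizers are stationary by definition. Let $\beta$ be stationary, let $\beta'\in\mathcal B(\mathsf N_\beta)$, and let $m$ be the total mass that $\beta'$ puts on $D$. As $s\downarrow0$,
$$F\big(\beta+s(\beta'-\beta)\big)-F(\beta)=m\,s\log s+O(s).$$
Stationarity forces $m=0$, so $\mathcal B(\mathsf N_\beta)=\Phi(\beta)$. The gradient along $\Phi(\beta)$ vanishes because $\beta$ lies in its relative interior.

2) For large $k$ the messages are positive on the sets $S_e$. Write $b=b(\mu^{(k)})$. For every $\beta'\in\mathcal B(\mathsf N_\beta)$ we have the reparametrization identity (cf. [16])
$$\sum_f\sum_{S_f\cup D_f}\beta'_f\log\frac{b_f}{f}-\sum_e\sum_{S_e}\beta'_e\log b_e=-\log Z(\mu^{(k)}).\tag{5}$$
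It holds because the logarithms of the messages cancel by consistency of $\beta'$.

Taking $\beta'=\beta$ gives the stated estimate. In particular, the right-hand side of (5) is bounded. For general $\beta'$, a term with $\boldsymbol x_f\in D_f$ and $\beta'_f(\boldsymbol x_f)>0$ would tend to $-\infty$, while the terms indexed by $S_f$ and $S_e$ converge. Hence $\beta'\in\Phi(\beta)$. Subtracting (5) for $\beta$ from (5) for $\beta'$ and letting $k\to\infty$ shows that the derivative of $F$ at $\beta$ in the direction $\beta'-\beta$ is zero.

3) The polytope depends only on the supports and has finitely many faces. On the relative interior of a face of positive dimension, $F(\beta)=F_0(\beta)-\sum_f\langle\log f,\beta_f\rangle$, where $F_0$ is smooth and independent of the values.

Regard the gradient of $F_0$ along the face as a map into the tangent space of the face. If there is a degenerate critical point, then the projection of $(\log f)_f$ onto this space is a singular value of the map. By Sard's theorem, the singular values form a null set. The projection is linear and surjective, so the preimage of this set is also null.

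4) For positive edge beliefs there is nothing to check. In a binary pairwise model, let $f$ have an edge with $|S_e|=1$. If $f$ has degree at least three, then $S_f$ is a single configuration. Otherwise at most one coordinate varies over $S_f$. In both cases $S_f$ is the product of its projections. ∎

## Appendix B: Proof of Theorem 10

We first construct positive messages that dominate their own updates. We then lower them by a monotone iteration, and finally extract monomials.

**Lemma 14.** *There is a sequence of strictly positive message collections $\nu$ along which $b_f(\nu)\to\beta_f$ and, for all $f$ and $e\in\partial f$,*
$$\nu_{e\to f}\,\nu_{e\to f^e}\ge b_{f,e}(\nu)\ \text{ on }\mathcal X_e,\qquad \nu_{e\to f}\,\nu_{e\to f^e}\to\beta_e\ \text{ on }S_e.\tag{6}$$

*Proof.* Fix $\eta>0$. By stationarity there is $r>0$ such that $\beta$ is the unique minimizer of $F+\eta\|\cdot-\beta\|$ among the points of $\mathcal B(\mathsf N)$ within distance $r$ of $\beta$. Let $\beta^n$ minimize
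$$G_n(\beta')=F(\beta')+\eta\|\beta'-\beta\|+n^3\sum_f\sum_{e\in\partial f}\|\beta'_{f,e}-\beta'_e\|^2-\frac1n\sum_e\sum_x\log\beta'_e(x)$$
over the compact set $\{\beta'\in\mathcal P:\|\beta'-\beta\|\le r\}$. The minimum exists by lower semicontinuity.

Consider the test point obtained from $\beta$ by mixing each $\beta_e$ with the uniform distribution, with weight $n^{-2}$ on the latter. It shows that $\limsup G_n(\beta^n)\le F(\beta)$. The last two terms of $G_n$ are non-negative and $F$ is bounded, so
$$\|\beta^n_{f,e}-\beta^n_e\|=O(n^{-3/2}).\tag{7}$$
Every limit point $\beta'$ of $\beta^n$ therefore lies in $\mathcal B(\mathsf N)$ and satisfies $F(\beta')+\eta\|\beta'-\beta\|\le F(\beta)$. Hence $\beta^n\to\beta$, and the distance constraint is inactive for large $n$.

The logarithmic term makes $\beta^n_e$ positive. Also $\beta^n_f$ is positive on $\mathcal X_f$, since moving mass $s$ to an empty configuration would change $G_n$ by $s\log s+O(s)$.

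Put $\lambda_{e\to f}=2n^3(\beta^n_e-\beta^n_{f,e})$. The first-order conditions give a subgradient $g$ of the norm term, with $\|g\|\le\eta$, such that
$$f(\boldsymbol x_f)\exp\Big(\sum_{e\in\partial f}\lambda_{e\to f}(x_e)\Big)\propto\beta^n_f(\boldsymbol x_f)\exp\big(g_f(\boldsymbol x_f)\big),$$
$$\exp\big(\lambda_{e\to f}(x)+\lambda_{e\to f^e}(x)\big)\propto\beta^n_e(x)\exp\Big(\frac1{n\beta^n_e(x)}-g_e(x)\Big).$$
Take $\nu_{e\to f}\propto\exp(\lambda_{e\to f})$, scaled so that
$$\nu_{e\to f}(x)\,\nu_{e\to f^e}(x)=\beta^n_e(x)\exp\Big(\frac1{n\beta^n_e(x)}-g_e(x)+3\eta\Big).\tag{8}$$
The first proportionality gives $\exp(-2\eta)\beta^n_f\le b_f(\nu)\le\exp(2\eta)\beta^n_f$. By $\exp(s)\ge1+s$ and (7), for large $n$ the right-hand side of (8) is at least
$$\exp(2\eta)\big(\beta^n_e(x)+1/n\big)\ge\exp(2\eta)\,\beta^n_{f,e}(x)\ge b_{f,e}(\nu)(x).$$
Now let $\eta\downarrow0$, choosing $n$ large enough for each $\eta$. The limit in (6) follows from (8), because $\beta_e>0$ on $S_e$. ∎

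**Lemma 15.** *There is a sequence of non-negative message collections $\mu$ and positive numbers $\zeta_f$ along which*
$$\frac{f(\boldsymbol x_f)}{\zeta_f}\prod_{e\in\partial f}\mu_{e\to f}(x_e)\to\beta_f(\boldsymbol x_f),\qquad\mu_{e\to f}(x)\,\mu_{e\to f^e}(x)\to\beta_e(x),\tag{9}$$
$$(T\mu)_{e\to f^e}(x)=\zeta_f\,\big(1+o(1)\big)\,\mu_{e\to f^e}(x),\tag{10}$$
*for all $\boldsymbol x_f\in\mathcal X_f$ and all $x\in\mathcal X_e$.*

*Proof.* For each $\nu$ from Lemma 14, put $\zeta_f=Z_f(\nu)$ and define
$$(\widehat T\mu)_{e\to f^e}(x)=\begin{cases}\nu_{e\to f^e}(x),&x\in S_e,\\ (T\mu)_{e\to f^e}(x)/\zeta_f,&x\notin S_e.\end{cases}$$
This map is continuous and order-preserving on non-negative messages. By (2) and (6), $\widehat T\nu\le\nu$. So its iterates from $\nu$ decrease to some $\mu$ with $0\le\mu\le\nu$ and $\widehat T\mu=\mu$.

The first expression in (9) equals $b_f(\nu)(\boldsymbol x_f)$ on $S_f$. Elsewhere it lies between $0$ and $b_f(\nu)(\boldsymbol x_f)$. This proves the first limit. Marginalizing gives
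$$\mu_{e\to f}(x)\,(T\mu)_{e\to f^e}(x)/\zeta_f\to\beta_e(x).\tag{11}$$
For $x\notin S_e$, equation (10) holds without error, and (11) gives the second limit in (9). For $x\in S_e$, that limit is part of (6) and is positive. Dividing (11) by it gives (10). ∎

To prove the theorem, pass to a subsequence on which the zero pattern of $\mu$ is constant. Let $\xi_n$ be the vector of logarithms of the numbers $\zeta_f$ and of the positive entries of the $n$-th collection $\mu$. Consider the following quantities, omitting those with zero numerator:
$$\frac{\prod_{e\in\partial f}\mu_{e\to f}(x_e)}{\zeta_f},\qquad\mu_{e\to f}(x)\,\mu_{e\to f^e}(x),\qquad\frac{\prod_{e'\in\partial f\setminus\{e\}}\mu_{e'\to f}(x_{e'})}{\zeta_f\,\mu_{e\to f^e}(x_e)}.\tag{12}$$
Here $\boldsymbol x_f$ ranges over $\mathcal X_f$ and $x$ over $\mathcal X_e$. By (9) and (10), the remaining denominators are positive and all these quantities are bounded. Each has the form $\exp\langle a_i,\xi_n\rangle$ with an integer vector $a_i$. Pass to a further subsequence on which each converges, say to $m_i\ge0$.

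Let $K$ be the orthogonal complement of $\{a_i:m_i>0\}$. Write $\xi_n=\xi_n'+\xi_n''$ with $\xi'_n\in K^\perp$ and $\xi''_n\in K$. The inner products of $\xi'_n$ with a spanning set of $K^\perp$ converge. Hence $\xi_n'$ converges to some $\xi^\circ$, and $\exp\langle a_i,\xi^\circ\rangle=m_i$ whenever $m_i>0$.

If $m_i=0$, then $\langle a_i,\xi''_n\rangle\to-\infty$. So some $v\in K$ has $\langle a_i,v\rangle>0$ for all such $i$. Since $K$ is a rational subspace, we may take $v$ integral.

Define $\mu^t$ and $\zeta_f(t)$ by the logarithms $\xi^\circ+v\log t$, keeping the zero pattern. Every quantity in (12) now equals $m_i+O(t)$. The left-hand sides of (9), and the ratios $(T\mu)_{e\to f^e}(x)/(\zeta_f\,\mu_{e\to f^e}(x))$ at positive entries, are fixed linear combinations of these quantities. They therefore keep their limits, with error $O(t)$. At zero entries, (10) depends only on the zero pattern.

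This proves (3) with $\kappa_{e\to f^e}=\zeta_f$, as well as $Z_e>0$ and $b(\mu^t)=\beta+O(t)$. The estimate for $Z(\mu^t)$ follows from Proposition 6(2). ∎

## Appendix C: Proof of Theorem 12, Item 1

We work on $\mathsf N_\beta$, with messages that are positive exactly on the sets $S_e$.

### A. Coordinates

The gradient of $F|_{\Phi(\beta)}$ vanishes at $\beta$. So there are Lagrange multipliers $\lambda_{e\to f}:S_e\to\mathbb R$ with
$$\beta_f\propto f\exp(\lambda_f)\ \text{ on }S_f,\qquad\beta_e\propto\exp(\lambda_{e\to f}+\lambda_{e\to f^e})\ \text{ on }S_e.\tag{13}$$
Here and below, $\lambda_f(\boldsymbol x_f)\triangleq\sum_{e\in\partial f}\lambda_{e\to f}(x_e)$, and likewise for other such collections.

Let $V$ be the space of collections $\theta$ of functions $\theta_{e\to f}:S_e\to\mathbb R$ with mean zero under $\beta_e$. Give it the inner product
$$\langle\theta,u\rangle=\sum_f\sum_{e\in\partial f}\mathbb E_{\beta_e}[\theta_{e\to f}\,u_{e\to f}]$$
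and the associated norm $|\cdot|$. Up to scaling, messages have a unique representation $\mu=\exp(\lambda+\theta)$ with $\theta\in V$.

Define operators on $V$ by
$$(R\theta)_{e\to f}=\theta_{e\to f^e},\qquad(W\theta)_{e\to f}(x)=\mathbb E_{\beta_f}[\theta_f\mid x_e=x],\qquad H=W-I-R.$$
The operator $R$ is a symmetric involution. The operator $W$ is symmetric and positive semidefinite, since $\langle u,W\theta\rangle=\sum_f\mathbb E_{\beta_f}[u_f\theta_f]$.

For $j\in D$, given by $\boldsymbol x_f\in D_f$, define $\ell_j\in V$ by
$$(\ell_j)_{e\to f}(x)=\frac{[x=x_e]}{\beta_e(x)}-1,\qquad e\in\partial f,$$
with zero components at the other nodes. Then $\langle\ell_j,\theta\rangle=\theta_f(\boldsymbol x_f)$. For $y\in\mathbb R^D$, put $\Lambda y=\sum_jy_j\ell_j$ and $|y|=\sum_j|y_j|$.

By (13) there are constants $a_j>0$ such that the belief $b_f$ is proportional to the function with values
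$$\beta_f\exp(\theta_f)\ \text{ on }S_f,\qquad\varepsilon_j(\theta)\triangleq a_j\exp\langle\ell_j,\theta\rangle\ \text{ at }j\in D_f.\tag{14}$$
Moreover, $b_e\propto\beta_e\exp(\theta_{e\to f}+\theta_{e\to f^e})$.

Treat $\varepsilon$ as an independent variable. Let $M(\theta,\varepsilon)\in V$ have as its $(e\to f)$-component the function
$$x\mapsto\log\frac{\sum_{\boldsymbol x_f\in S_f:\,x_e=x}\beta_f(\boldsymbol x_f)\exp(\theta_f(\boldsymbol x_f))+\sum_{j\in D_f:\,x_e=x}\varepsilon_j}{\beta_e(x)},$$
minus its $\beta_e$-mean. The map $M$ is analytic near the origin and vanishes there. Its linear part is $W\theta+\Lambda\varepsilon$.

By (2) and (13), the undamped update sends $\theta$ to $R(M(\theta,\varepsilon(\theta))-\theta)$. Hence $\alpha$-runs are the orbits of
$$\Psi(\theta)=\theta+\alpha\,G(\theta,\varepsilon(\theta)),\qquad G(\theta,\varepsilon)\triangleq RM(\theta,\varepsilon)-(I+R)\theta.\tag{15}$$
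The linear part of $G$ is $R(H\theta+\Lambda\varepsilon)$.

If $D=\emptyset$, then $\theta=0$ is a fixed point with beliefs $\beta$, and the claim follows from Proposition 6(2). From now on, assume $D\ne\emptyset$.

### B. The Slow Directions

Let
$$L\triangleq\ker(I+R)\cap\ker W=\{w\in V:\ Rw=-w,\ w_f=0\text{ on }S_f\text{ for all }f\},$$
and let $Q$ be the orthogonal projection onto $L$. Note that $G(\theta+w,\varepsilon)=G(\theta,\varepsilon)$ for $w\in L$.

**Lemma 16.** *The following statements hold.*

1) *$\ker H=L$.*
2) *There is $\kappa>0$ such that $|Q\Lambda y|^2\ge\kappa|y|^2$ for all $y\in\mathbb R_{\ge0}^D$.*
3) *There is $\hat w\in L$ with $\langle\ell_j,\hat w\rangle<0$ for all $j\in D$.*

*Proof.* 1) Clearly $L\subseteq\ker H$. Suppose that $H\theta=0$, and put
$$d_f=\beta_f\theta_f\ \text{ on }S_f,\qquad d_e=\beta_e(\theta_{e\to f}+\theta_{e\to f^e})\ \text{ on }S_e.$$
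Each of these vectors sums to zero, and $H\theta=0$ says that $d_f$ has marginal $d_e$. So $d$ is tangent to $\Phi(\beta)$. For every tangent vector $d'$, the Hessian of $F$ evaluated on $(d,d')$ equals
$$\sum_f\sum_{S_f}\theta_f\,d'_f-\sum_e\sum_{S_e}(\theta_{e\to f}+\theta_{e\to f^e})\,d'_e,$$
which is zero by consistency of $d'$. Nondegeneracy gives $d=0$, that is, $\theta\in L$.

2) By compactness and homogeneity, it suffices to show that $y\ge0$ and $Q\Lambda y=0$ imply $y=0$. Since $L^\perp=\operatorname{im}(I+R)+\operatorname{im}W$, there are $\theta,u\in V$ with $W\theta+\Lambda y=(I+R)u$. Define
$$d_f=\beta_f\cdot\Big(\theta_f-\sum_{j\in D_f}y_j\Big)\ \text{ on }S_f,\qquad d_f=y\ \text{ on }D_f.$$
This vector sums to zero, and its marginal on $e$ is $\beta_e\cdot(W\theta+\Lambda y)_{e\to f}$. As $(I+R)u$ is $R$-invariant, the two endpoints of $e$ give the same marginal $d_e$. Thus $\beta+sd\in\mathcal B(\mathsf N_\beta)=\Phi(\beta)$ for small $s>0$, which forces $y=0$.

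3) By item 2, the origin is outside the convex hull of the vectors $Q\ell_j$. Separate it strictly from this hull within $L$. ∎

Write $\theta=z+w$ with $z\in L^\perp$ and $w\in L$, and set
$$y_j(w)\triangleq a_j\exp\langle\ell_j,w\rangle,\qquad g(z,y)\triangleq\alpha\,G\big(z,(y_j\exp\langle\ell_j,z\rangle)_j\big).$$
Then $\Psi(z+w)=z+w+g(z,y(w))$. The map $g$ is analytic near the origin, with linear part $\alpha R(Hz+\Lambda y)$. Since $QR=-Q$ and $QH=0$, we have
$$Qg(z,y)=-\alpha Q\Lambda y+O\big((|z|+|y|)^2\big),\qquad(I-Q)g(z,y)=Bz+q(z,y).\tag{16}$$
Here $B=\alpha RH|_{L^\perp}$ is invertible on $L^\perp$ by Lemma 16(1), and both $q$ and $D_zq$ vanish at the origin.

Under one step of $\Psi$, the vector $y$ becomes
$$Y(z,y)\triangleq\big(y_j\exp\langle\ell_j,Qg(z,y)\rangle\big)_j .$$
Extend $q$ and $Y$ holomorphically. In a complex neighborhood of the origin there is $C_0>0$ with
$$\begin{aligned}|q(0,y)|&\le C_0|y|,&\|D_zq\|&\le C_0(|z|+|y|),\\ |Y-y|&\le C_0|y|(|z|+|y|),\qquad&\|D_zY\|&\le C_0|y|,\end{aligned}\tag{17}$$
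where derivatives are measured in operator norm.

### C. Almost Invariant Manifolds

Define $L^\perp$-valued functions by $h_0=0$ and
$$h_{n+1}(y)=B^{-1}\Big(h_n\big(Y(h_n(y),y)\big)-h_n(y)-q(h_n(y),y)\Big).\tag{18}$$
With $z=h_n(y)$, this reads
$$h_n\big(Y(z,y)\big)-z-(I-Q)g(z,y)=B\big(h_{n+1}(y)-h_n(y)\big).\tag{19}$$
So $h_{n+1}-h_n$ measures how far the graph of $h_n$ is from being invariant. The recursion need not converge, but it improves for a number of steps of order $1/|y|$.

**Lemma 17.** *Let $K=4C_0\|B^{-1}\|$. For every sufficiently large $A$ there is $r_0>0$ with the following property. If $0<r\le r_0$ and $1\le n\le1/(Ar)$, then $h_n$ is holomorphic on $\{|y|<r\}$, is real for real $y$, and satisfies there*
$$|h_n(y)|\le K|y|,\qquad|h_n(y)-h_{n-1}(y)|\le Kr\,2^{-n}.$$

*Proof.* Take $r_0$ small enough that (17) applies for $|z|\le Kr_0$ and $|y|\le2r_0$. Put $\sigma=Ar^2$ and $\Omega_n=\{y\in\mathbb C^D:|y|<2r-n\sigma\}$. For $n\le1/(Ar)$, this ball contains $\{|y|<r\}$.

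We show by induction that $h_n$ is holomorphic on $\Omega_n$ and that
$$\delta_n\triangleq\sup_{\Omega_n}|h_n-h_{n-1}|\le Kr\,2^{-n}.$$
For $n=1$ this follows from $h_1=-B^{-1}q(0,\cdot)$.

Suppose it holds up to $n$, and that $n+1\le1/(Ar)$. Then $|h_m|\le Kr$ on $\Omega_m$ for $m\le n$. Fix $y\in\Omega_{n+1}$, and put $y'=Y(h_n(y),y)$ and $y''=Y(h_{n-1}(y),y)$. With $C_1=2C_0(K+2)$, the bounds (17) give
$$|y'-y|\le C_1r^2,\qquad|y''-y|\le C_1r^2,\qquad|y'-y''|\le2C_0r\,\delta_n .$$
If $A\ge2C_1$, the points $y,y',y''$ lie in the ball obtained from $\Omega_n$ by reducing its radius by $\sigma/2$. In particular, (18) defines $h_{n+1}$ holomorphically on $\Omega_{n+1}$. By Cauchy's estimate, a holomorphic function bounded by $s$ on $\Omega_n$ is $(2s/\sigma)$-Lipschitz on that smaller ball.

Put $\Delta=h_n-h_{n-1}$. Subtracting two instances of (18) gives
$$\begin{aligned}B(h_{n+1}-h_n)(y)={}&\big(\Delta(y')-\Delta(y)\big)+\big(h_{n-1}(y')-h_{n-1}(y'')\big)\\&-\big(q(h_n(y),y)-q(h_{n-1}(y),y)\big).\end{aligned}$$
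Bounding the three terms in turn, we obtain
$$\delta_{n+1}\le\|B^{-1}\|\Big(\frac{2C_1}{A}+\frac{4KC_0}{A}+C_0(K+2)r\Big)\delta_n .$$
This is at most $\delta_n/2$ for large $A$ and small $r_0$, which completes the induction.

The recursion preserves reality and gives $h_n(0)=0$. The bound $|h_n(y)|\le K|y|$ then follows from the Schwarz lemma on $\{|y|<r\}$. ∎

### D. An Orbit up to Exponentially Small Errors

Put $\gamma=\alpha\kappa/2$. For small $y\in\mathbb R^D_{>0}$ and real $z$ with $|z|\le K|y|$, equation (16) and Lemma 16(2) give
$$|Y(z,y)|=|y|-\alpha|Q\Lambda y|^2+O(|y|^3)\le|y|-\gamma|y|^2.\tag{20}$$
Fix $A\ge\gamma$ as in Lemma 17, and put
$$r_k=\frac1{\gamma k},\qquad n(k)=\lfloor\gamma k/A\rfloor-1 .$$
Then $n(k)+1\le1/(Ar_k)$, and $n(k+1)-n(k)\in\{0,1\}$. Choose $k_0\ge2$ so large that $n(k_0)\ge1$, $r_{k_0}\le r_0$, and (20) holds for $|y|<r_{k_0}$.

By Lemma 16(3), a large positive multiple $w_{k_0}$ of $\hat w$ satisfies $|y(w_{k_0})|<r_{k_0}$. For $k\ge k_0$, define
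$$y^k=y(w_k),\qquad z_k=h_{n(k)}(y^k),\qquad w_{k+1}=w_k+Qg(z_k,y^k),\qquad\tilde\theta_k=z_k+w_k .$$
Then $y^{k+1}=Y(z_k,y^k)$. The function $s-\gamma s^2$ is increasing on $[0,r_k]$, and $r_k-\gamma r_k^2<r_{k+1}$. By induction using (20), the sequence is well defined and
$$|y^k|<r_k,\qquad|z_k|\le Kr_k.\tag{21}$$
By (19),
$$\tilde\theta_{k+1}-\Psi(\tilde\theta_k)=\big(h_{n(k+1)}-h_{n(k)}\big)(y^{k+1})+B\big(h_{n(k)+1}-h_{n(k)}\big)(y^k).$$
Lemma 17, with radii $r_{k+1}$ and $r_k$, now yields
$$|\tilde\theta_{k+1}-\Psi(\tilde\theta_k)|=O(\rho_0^k),\qquad\rho_0\triangleq2^{-\gamma/A}<1.\tag{22}$$

### E. An Exact Orbit

Put $J=I+\alpha RH$. Since $H$ vanishes on $L$ and the derivative of $y(w)$ is $O(|y(w)|)$, we have
$$D\Psi(z+w)=J+O\big(|z|+|y(w)|\big)\tag{23}$$
whenever $z$ and $y(w)$ are small, however large $w$ may be.

Choose $\rho\in(\rho_0,1)$ that is not the modulus of an eigenvalue of $J$. Let $E_<$ and $E_>$ be the real spectral projections of $J$ for the eigenvalues of modulus below and above $\rho$. For $k_1\ge k_0$, consider the Banach space of sequences $p=(p_k)_{k\ge k_1}$ in $V$ with finite norm
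$$\|p\|_\rho=\sup_{k\geq k_1}\rho^{-(k-k_1)}|p_k|.$$
Define
$$(\mathcal Gp)_k=\sum_{i=k_1}^{k-1}J^{k-1-i}E_<\,p_i-\sum_{i\ge k}J^{k-1-i}E_>\,p_i ,$$
where negative powers are taken on the range of $E_>$. Then $u=\mathcal Gp$ satisfies $u_{k+1}=Ju_k+p_k$. The norm of $\mathcal G$ is at most
$$\Gamma\triangleq\sum_{m\ge0}\|J^mE_<\|\rho^{-m-1}+\sum_{m\ge1}\|J^{-m}E_>\|\rho^{m-1}<\infty,$$
which does not depend on $k_1$.

For a sequence $u$, put
$$p_k(u)=\Psi(\tilde\theta_k+u_k)-Ju_k-\tilde\theta_{k+1}.$$
By (21) and (23), there is $\delta>0$ such that, for all sufficiently large $k_1$, the map $u\mapsto p(u)$ is $1/(2\Gamma)$-Lipschitz on the ball $\|u\|_\rho\le\delta$. By (22), $\|p(0)\|_\rho=O(\rho_0^{k_1})$, which is at most $\delta/(2\Gamma)$ for large $k_1$. So $u\mapsto\mathcal Gp(u)$ is a contraction of this ball into itself.

Let $u$ be its fixed point, and put $\theta_k=\tilde\theta_k+u_k$. Then $\theta_{k+1}=\Psi(\theta_k)$ for all $k\ge k_1$. By (21) and the exponential decay of $u_k$, both $(I-Q)\theta_k$ and $\varepsilon(\theta_k)$ are $O(1/k)$.

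The component $Q\theta_k$ does not affect $b_e$ or the values (14) on $S_f$. Hence the beliefs are $\beta+O(1/k)$. Also $G(\theta_k,\varepsilon(\theta_k))=O(1/k)$, and $G$ is the logarithm of $T\mu/\mu$ up to normalization. This gives the stated relative error. Proposition 6(2) gives the estimate for $Z(\mu^{(k)})$. Shifting the time index by $k_1$ completes the proof. ∎

## Appendix D: Proof of Theorem 12, Item 2

Start an $\alpha$-run on $\mathsf N$ from the initial messages of the run in item 1, which have supports $S_e$.

*Case a.* For $\alpha<1$, the first factor in (1) keeps all entries outside $S_e$ equal to zero. For such messages, the beliefs, the value $Z(\mu)$, and the updates on $S_e$ are the same on $\mathsf N$ and on $\mathsf N_\beta$. So the two runs coincide up to scaling.

*Case b.* Call a pair $(e\to f,x)$ an *entry*. Let $U$ be the smallest set of entries that contains those with $x\in S_e$ and is closed under the following rule:

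> If $\boldsymbol x_f\in\mathcal X_f$, $e\in\partial f$, and $(e'\to f,x_{e'})\in U$ for all $e'\in\partial f\setminus\{e\}$, then $(e\to f^e,x_e)\in U$.

Every entry that is ever positive in the run on $\mathsf N$ belongs to $U$.

Let $\mu^t$ be the monomial fixed point from Theorem 10. It is positive on the sets $S_e$. We claim that
$$\liminf_{t\downarrow0}\frac{\mu^t_{e\to f}(x)}{\mu^t_{e\to f}(s)}>0\qquad\text{for }(e\to f,x)\in U,\ x\notin S_e,\ s\in S_e.\tag{24}$$

We use induction on the order in which entries are added to $U$. Suppose that $(e\to f^e,x)$, with $x\notin S_e$, is added by means of $\boldsymbol x_f$. The product condition applies at $f$. So there is $\boldsymbol s_f\in S_f$ with $s_e=s$ and with $s_{e'}=x_{e'}$ whenever $x_{e'}\in S_{e'}$.

The term of $\boldsymbol s_f$ makes up the fraction $b_f(\boldsymbol s_f)/b_{f,e}(s)$ of the sum $(T\mu^t)_{e\to f^e}(s)$, and this fraction has a positive limit. Hence, for some $c>0$ and all small $t$,
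$$\frac{(T\mu^t)_{e\to f^e}(x)}{(T\mu^t)_{e\to f^e}(s)}\ge c\prod_{e'\in\partial f\setminus\{e\}}\frac{\mu^t_{e'\to f}(x_{e'})}{\mu^t_{e'\to f}(s_{e'})}.$$
Each factor either equals $1$ or is bounded away from zero by the induction hypothesis. Together with (3), this proves (24).

For $x\notin S_e$ and $s\in S_e$, the beliefs of $\mu^t$ satisfy $b_e(x)/b_e(s)\to0$. By (24), at most one of $(e\to f,x)$ and $(e\to f^e,x)$ can therefore lie in $U$.

Now suppose that all incoming entries $(e\to f,x_e)$ of some $\boldsymbol x_f\in\mathcal X_f$ lie in $U$. By the closure rule, so do all its outgoing entries. Hence $\boldsymbol x_f\in\prod_{e\in\partial f}S_e$.

It follows that, along the run on $\mathsf N$, values outside the sets $S_e$ contribute nothing to $Z_f$, to $Z_e$, to the beliefs, or to the updates of entries with $x\in S_e$. On the sets $S_e$, this run therefore agrees up to scaling with the run on $\mathsf N_\beta$. The two runs have the same beliefs and the same values $Z(\mu^{(k)})$, which proves (4). ∎
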